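# A Branching Shape Theorem for Adversarial Wildfires in Random Fuel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brun, Sun, and Watson model a worst-case wildfire by letting an adversary choose one wind history that carries the fire to several power grid elements. We determine the large-scale limit of this model in random fuel. We assume that the fuel raster is stationary with a finite range of dependence, that spread rates are bounded above and below by positive constants, and that the wind uncertainty set does not change over time. The feasible outage times then converge to those of a deterministic optimization problem over trees.

We also prove that two separate branches of a fire are slower than one by a constant factor. This second result assumes independent atomless fuel multipliers, a wind that can aim the fire's unique fastest direction anywhere at the same top speed, and continuous time or sufficiently short periods. Under these assumptions, the limiting worst-case fire approaches two nearby elements along a common trunk, and no homogeneous model with rounded spread sets reproduces its outage times. Moreover, exponentially many wind scenarios are needed to approach the worst case if they are chosen independently of the fuel map.

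## 1 Introduction

The most damaging wildfires for a power grid disable several elements at nearly the same time. Brun, Sun, and Watson (2026) search for such fires by optimization. Their adversary selects an ignition point and a wind history, and one fire path runs toward each threatened element. All paths feel the same wind, so a choice that helps one may delay another.

Fuel varies on a much finer scale than the distances a large fire travels. To obtain a tractable model, Brun et al. group a fuel raster into at most eight regions and assign each its average value. They also argue that simulation can overlook worst-case fires. This raises two questions. What large-scale model does an adversarial fire obey in finely varying fuel? And does the worst case lie beyond the reach of many simulated winds?

Under a prescribed steady wind, the first question has a classical answer: the fire behaves as if the fuel were uniform, with an effective spread set. An adversary can do more, by turning the wind to guide a fire path through favorable cells. Two paths that travel together need the same turns. Once they separate, they meet different fuel and compete for the wind. We show that this competition survives at large scales and produces a branching problem.

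### 1.1 Literature Review

The closest work is the adversarial model of Brun et al. (2026), which builds on the spread formula of Rothermel (1972). Chen et al. (2026) and Tapia et al. (2026) study robust grid planning under wildfire risk. Finney (2003) computes spread rates across random landscapes under prescribed conditions.

Growth in a random medium is the subject of first-passage percolation, where Richardson (1973) and Cox and Durrett (1981) prove convergence to a convex limit shape. Souganidis (1999) and Rezakhanlou and Tarver (2000) homogenize convex Hamilton–Jacobi equations, and Cardaliaguet and Souganidis (2013) treat fronts advected by random flows. In these settings the dynamics are given, and paths to different targets can be optimized separately.

Our problem can be viewed as a single control problem in $\mathbb R^{2k}$, where $k$ is the number of elements. That medium is not stationary, because paths at the same location see the same fuel. Its diagonals are the source of the trees in our limit. The limit resembles the branched transport problems of Gilbert (1967) and Xia (2003). Those models postulate an economy of scale, whereas here it is derived from the dynamics.

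We borrow the subadditive ergodic theorem of Kingman (1968), block counting in the manner of Grimmett and Kesten (1984), and the description of weighted shortest paths by Mitchell and Papadimitriou (1991). The idea of accumulating local gains into a strict inequality between time constants is due to van den Berg and Kesten (1993). We obtain the local gain from an algebraic independence argument. We know of no earlier shape theorem for paths that share an optimized control.

### 1.2 Contributions

Our results are the following.

1. **A shape theorem.** For stationary fuel with finite-range dependence, positive bounded spread rates, and a time-invariant wind set, we identify the limit of the entire set of feasible outage times (Theorem 1). The result allows any period length and nonconvex spread sets. For convex element geometries and a convex ignition set, the limit is a union of convex sets whose number depends only on $k$.
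2. **A strict cost of sharing the wind.** Suppose also that the multipliers are independent and atomless, the head of the fire can be aimed in any direction at a common top speed, and periods are short enough. Then two branches are slower than one by a constant factor (Theorem 2). This holds however weak the fuel variation is.
3. **A limit on fuel aggregation.** Under the same assumptions, separating two elements with equal individual outage times delays their joint outage at least linearly in the separation. No homogeneous model with rounded spread sets has this behavior (Corollaries 2 and 3).
4. **An exponential gap between optimization and simulation.** Under the same assumptions, a wind chosen independently of the raster approaches the worst case with exponentially small probability (Theorem 3). In continuous time, exponentially many winds also suffice (Proposition 2).

Section 2 states the model. Section 3 proves the shape theorem, and Section 4 proves the strict inequality. Section 5 derives the consequences for aggregation and simulation. Section 6 discusses what remains open.

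### 1.3 Notation

We write $\mathcal B_r(x)$ for the closed Euclidean disc of radius $r$ about $x$, and $\mathcal B_r:=\mathcal B_r(0)$. The Euclidean norm is $\|\cdot\|$. For a tuple $\mathbf v=(v_1,\dots,v_m)$ of planar vectors, $\|\mathbf v\|:=\max_i\|v_i\|$. The vector of ones is $\mathbf 1$. The scale parameter $n$ is a positive integer.

## 2 The Adversarial Model on a Random Raster

We choose units so that raster cells have side one and the spread rate is at most one. Each closed cell $c+[0,1]^2$, $c\in\mathbb Z^2$, has a multiplier $\mu_c$. Let $\mu(x)$ be the largest multiplier of a cell containing $x$. A wind $w\in W$ permits the velocities $\mu(x)S(w)$ at $x$.

**Assumption 1.**

a. The set $W$ is compact and $S$ has a closed graph. Each $S(w)$ is star-shaped about $0$, and $\mathcal B_V\subseteq S(w)\subseteq\mathcal B_1$ for a constant $V>0$.

b. The field $(\mu_c)$ is stationary, has a finite range of dependence, and takes values in $[\mu_0,1]$ for a constant $\mu_0>0$.

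After normalization, part (a) holds for the ball spread set of Brun et al. It also holds, for every $B>0$, for the Rothermel set

$$S(w)=\bigl\{\rho u:\ \|u\|=1,\ 0\le\rho\le V\bigl(1+C\max\{\langle u,w\rangle,0\}^B\bigr)\bigr\}.\tag{1}$$

The positive part in (1) lets the fire move upwind at the base rate. The Rothermel set of Brun et al. excludes upwind motion.

Let $\Delta>0$ be the period length and $\mathbb T:=\Delta\mathbb Z_{\ge0}$. A *wind history* is constant on each period. A *fire path* is linear on each period and satisfies

$$x(t+\Delta)-x(t)\in\Delta\,\mu(x(t))\,S(w(t)),\qquad t\in\mathbb T.$$

These are the dynamics of Brun et al., with one region per cell. We also allow $\Delta=0$, which denotes continuous time. In that case $\mathbb T=[0,\infty)$, winds are piecewise constant, and fire paths are piecewise linear with $\dot x\in\mu(x)S(w)$ almost everywhere.

For $t\in\mathbb T$, let $F_t=F_t(x_0,w)$ be the set of positions at time $t$ of fire paths starting at $x_0$. For other $t$, round down to $\mathbb T$. Paths may wait, and with $\nu:=\mu_0V$ we have

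$$F_t+\mathcal B_{\nu s}\subseteq F_{t+s}\subseteq F_t+\mathcal B_s,\qquad s,t\in\mathbb T.\tag{2}$$

Let $\mathcal E$ be a set of $k$ elements with nonempty compact geometries $\mathcal L_e$. Let $\mathcal X$ be a nonempty compact set of ignition points. At scale $n$, the feasible outage times are

$$\mathcal O_n:=\bigl\{t\in\mathbb R^{\mathcal E}_{\ge0}:\ \exists\,x_0\in n\mathcal X,\ \exists\,w\ \text{ with }\ F_{nt_e}(x_0,w)\cap n\mathcal L_e\ne\emptyset\ \ \forall e\in\mathcal E\bigr\}.$$

The wind may depend on the whole raster. The rescaled minimum time-to-outage is $\inf_{t\in\mathcal O_n}\max_e t_e$.

## 3 The Large-Scale Limit

We first study paths that share a wind but travel in independent rasters. We then show that their time constants determine the problem in a single raster. Assumption 1 is in force from here on.

### 3.1 Joint Time Constants

Given rasters $\mu^1,\dots,\mu^m$, let $T(\mathbf x,\mathbf y)$ be the infimum of the times in $\mathbb T$ in which one wind can carry a path from $x_i$ to $y_i$ in raster $\mu^i$, for all $i$ at once. Winds can be concatenated, so $T$ satisfies the triangle inequality. Also,

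$$\|\mathbf y-\mathbf x\|\le T(\mathbf x,\mathbf y)\le\|\mathbf y-\mathbf x\|/\nu+\Delta.\tag{3}$$

The function $T$ is Borel in the endpoints and multipliers. For $\Delta>0$ it is lower semicontinuous by compactness. For $\Delta=0$ it is continuous, since slowing the wind and the paths compensates for a small decrease in the multipliers. The events below are therefore built from projections of Borel sets, and are measurable once the probability measure is completed.

**Proposition 1.** *For each $m\ge1$ there is a convex, positively homogeneous function $\Lambda_m$ on $\mathbb R^{2m}$, with $\|\mathbf v\|\le\Lambda_m(\mathbf v)\le\|\mathbf v\|/\nu$, such that for independent copies $\mu^1,\dots,\mu^m$ of the raster,*

$$\frac1L\sup_{\|\mathbf x\|,\|\mathbf y\|\le4L}\bigl|T(\mathbf x,\mathbf y)-\Lambda_m(\mathbf y-\mathbf x)\bigr|\to0\quad\text{in probability as }L\to\infty.\tag{4}$$

*The function $\Lambda_m$ is symmetric in its $m$ arguments. Deleting an argument cannot increase its value, and deleting a zero argument leaves it unchanged.*

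*Proof.* Fix $\mathbf v\in\mathbb Z^{2m}$. The array $T(i\mathbf v,j\mathbf v)$ is stationary, subadditive, nonnegative, and integrable. By Kingman's theorem, $T(0,n\mathbf v)/n$ converges almost surely and in mean. By (3) and the triangle inequality, the limit is invariant under separate lattice shifts of the $m$ rasters. This action is ergodic, so the limit is the constant

$$\Lambda_m(\mathbf v)=\inf_n\mathbb E\,T(0,n\mathbf v)/n.\tag{5}$$

This function is subadditive, homogeneous under positive integers, and $1/\nu$-Lipschitz. It thus extends to a convex, positively homogeneous function with the stated bounds.

For a fixed integer $r$, the points $\lfloor L/r\rfloor\mathbf p$, with $\mathbf p$ in a finite subset of $\mathbb Z^{2m}$, approximate every point in (4) to within $O(L/r)$. By stationarity, convergence in probability holds for each pair of these points. Applying (3) and letting $r\to\infty$ gives (4).

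The last assertions follow from symmetry, the removal of a constraint, and the fact that a path can wait under any wind. ∎

We set $\Lambda_0:=0$.

### 3.2 Coarse Descriptions of a Fire

Define

$$a:=5+8/\nu,\qquad b:=2a+6,\qquad q:=\lceil b/\nu\rceil+1.$$

We divide time into *steps* of length $L\in\mathbb T$, with $L\ge1$. Let $z(y)$ be obtained by rounding both coordinates of $y$ down to multiples of $\lceil L\rceil$. Then $\|y-z(y)\|\le3L$. If $y$ moves by at most $L$, there are nine possibilities for the next value of $z(y)$. We call a sequence of such moves a *coarse walk*.

**Lemma 1.** *Fix a raster, an ignition point $x_0$, and a wind. For each $y\in F_{NL}$ there are points $y_0=x_0,y_1,\dots,y_N=y$, with $y_j\in F_{jL}$, such that each step $j$ is of one of two kinds:*

- *idle, meaning $y_{j-1}=y_j$; or*
- *moving, meaning that $y_j\notin F_{(j-1)L}$ and a fire path joins $y_{j-1}$ to $y_j$ during $[(j-1)L,jL]$.*

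*If one such sequence moves in step $j$, and the same or another sequence moves in step $j'\ge j+q$, then the endpoints of these steps are more than $bL$ apart.*

*Proof.* Work backward. If $y_j\in F_{(j-1)L}$, put $y_{j-1}=y_j$. Otherwise, let $y_{j-1}$ be the position at time $(j-1)L$ of a path that reaches $y_j$ at time $jL$. For the last claim, (2) shows that $F_{(j'-1)L}$ contains the disc about $y_j$ of radius $\nu(q-1)L\ge bL$. ∎

**Lemma 2.** *For every $k$ and $\theta>0$ there is $p>0$ with the following property. Attach an event to every tuple $(z_e)_{e\in I}$ of coarse lattice points, where $\emptyset\ne I\subseteq\mathcal E$. Fix the starting points of $k$ coarse walks. With probability at least $1-e^{-N}$, there is no choice of $N$-step walks $(z_{ej})$, of at least $\theta N$ steps $j$, and of nonempty sets $I_j$ for those steps, such that the events attached to $(z_{ej})_{e\in I_j}$*

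- *are independent,*
- *each have probability at most $p$, and*
- *all occur.*

*Proof.* Encode an unselected step by $I_j=\emptyset$. There are at most $9^{kN}2^{kN}$ choices. For a choice with the first two properties, the third has probability at most $p^{\theta N}$. Take $p$ with $18^kp^\theta\le e^{-1}$. ∎

Write $T_\mu$ for $T$ when all paths use the same raster $\mu$. Given $\eta>0$, call a tuple $(z_1,\dots,z_m)$ *bad* if

$$|T_\mu(\mathbf x,\mathbf y)-\Lambda_m(\mathbf y-\mathbf x)|>\eta L\quad\text{for some }x_i,y_i\in\mathcal B_{4L}(z_i).$$

By (3), only paths within distance $4L+8L/\nu+\Delta$ of the $z_i$ matter. For large $L$, the relevant cells around centers more than $2aL$ apart are independent. Proposition 1 therefore gives the following property.

> **Separation property.** Fix $\eta,p>0$ and take $L$ large enough. Suppose that tuples of size at most $k$ are obtained by rounding points that are all more than $bL$ apart. Then these tuples are bad independently, each with probability at most $p$.

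### 3.3 Branching Plans

A *branching plan* consists of:

- an ignition point $x_0\in\mathcal X$ and times $0=s_0\le s_1\le\dots\le s_J$;
- partitions $\mathcal P_1,\dots,\mathcal P_J$ of $\mathcal E$, each refining the previous one; and
- a displacement $d_{Gj}\in\mathbb R^2$ for each group $G\in\mathcal P_j$.

Each group is one branch of the fire during stage $j$. We require

$$\Lambda_{|\mathcal P_j|}\bigl((d_{Gj})_{G\in\mathcal P_j}\bigr)\le s_j-s_{j-1},\qquad j=1,\dots,J.\tag{6}$$

The position for element $e$ after stage $j$ is $x_{ej}:=x_0+\sum_{i\le j}d_{G_i(e),i}$, where $G_i(e)$ is its group in $\mathcal P_i$. The plan *achieves* $t$ if each $e$ has an index $j(e)\ge0$ with

$$x_{e,j(e)}\in\mathcal L_e,\qquad s_{j(e)}\le t_e.\tag{7}$$

Let $\mathcal O$ be the set of vectors achieved by plans.

By subadditivity, consecutive stages with the same partition can be merged unless some $j(e)$ separates them. Hence $2k-1$ stages suffice. If $\mathcal X$ and the $\mathcal L_e$ are convex, then (6)–(7) are convex constraints once the partitions and the indices $j(e)$ are fixed.

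**Theorem 1.** *Let Assumption 1 hold and let $\Delta\ge0$. For each $\delta>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$,*

$$\mathcal O_n+\delta\mathbf 1\subseteq\mathcal O\qquad\text{and}\qquad\mathcal O+\delta\mathbf 1\subseteq\mathcal O_n.$$

*Proof.* Both sets are closed under increasing coordinates. Let

$$H:=1+\operatorname{diam}\Bigl(\mathcal X\cup\bigcup_e\mathcal L_e\Bigr)/\nu.$$

For large $n$, every wind burns every element by time $nH$. Thus $\mathcal O_n$ is also closed under truncating coordinates at $H$.

*From a fire to a plan.* Fix $\eta>0$. Take $p$ from Lemma 2 with $\theta=\eta/q$, and then take $L$ from the separation property. Put $N:=\lceil nH/L\rceil$. There are $O(n^2)$ possible rounded ignition points. With probability $1-O(n^2)e^{-N}$, the conclusion of Lemma 2 holds for all of them. We work on this event.

Let $t\in\mathcal O_n\cap[0,H]^{\mathcal E}$, with ignition point $x_0$ and wind $w$. Put $j_e:=\lceil nt_e/L\rceil$. Use Lemma 1 to choose a sequence $(y_{ej})_{j\le j_e}$ ending in $n\mathcal L_e$, and extend it to length $N$ by idle steps.

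We select representatives backward in time. Start with $A_{N+1}:=\emptyset$. For $j=N,\dots,1$, let $A_j$ be a maximal subset of

$$A_{j+1}\cup\{e:j_e=j\}$$

whose points $y_{ej}$ are pairwise more than $bL$ apart. Assign each discarded element to a member of $A_j$ whose point is within $bL$ of its own. Composing these assignments gives a representative $r_j(e)\in A_j$ for every $1\le j\le j_e$. Put $r_{j_e+1}(e):=e$.

Let $\mathcal P_j$ consist of the fibers of $r_j$ on $\{e:j_e\ge j\}$, together with singletons for the other elements. Then $\mathcal P_{j+1}$ refines $\mathcal P_j$. Give the group represented by $r$ the displacement $y_{rj}-y_{r,j-1}$, and give the additional singletons displacement zero. Telescoping yields

$$x_{e,j_e}-y_{e,j_e}=\sum_{j=1}^{j_e}\bigl(y_{r_j(e),j}-y_{r_{j+1}(e),j}\bigr).$$

An element is discarded at most once, so fewer than $k$ terms are nonzero. Hence

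$$\|x_{e,j_e}-y_{e,j_e}\|\le kbL.\tag{8}$$

Let $I_j$ be the set of members of $A_j$ that move in step $j$. Call the step bad if $I_j\ne\emptyset$ and $(z(y_{ej}))_{e\in I_j}$ is bad. Within one residue class of $j$ modulo $q$, all the points $y_{ej}$ with $e\in I_j$ are more than $bL$ apart. This holds within a step by construction, and across steps by Lemma 1. Lemma 2 now shows that at most $q\theta N=\eta N$ steps are bad.

The moves in a step are made under one wind in time $L$. The left side of (6) is therefore at most $(1+\eta)L$ unless the step is bad, and it is always at most $L/\nu$. Choosing equality in (6) gives

$$s_{j_e}\le(1+\eta)j_eL+\eta NL/\nu\le nt_e+2\eta nH/\nu+O(L).$$

After each stage $j_e\ge1$, insert a stage in which $e$ splits off and corrects the error (8). These stages add at most $k^2bL/\nu$ to the time. Dividing all positions and times by $n$ gives a plan achieving $t+(2\eta H/\nu+O(L/n))\mathbf 1$. Taking $\eta$ small proves the first inclusion.

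*From a plan to a fire.* The truncations at $H$ of the vectors in $\mathcal O$ form a bounded set, which has a finite $\delta/2$-net. It is therefore enough to realize each of finitely many fixed plans with delay at most $\delta n/2$. We treat one stage at a time and concatenate the winds.

In a given stage, branch $G$ must move from $nx_G$ to $n(x_G+d_G)$. Omit branches with $d_G=0$, and keep only one copy of branches with the same pair $(x_G,d_G)$. This cannot increase the left side of (6). If no branch remains, there is nothing to do. Otherwise, let $\mathbf d$ list the remaining $m$ displacements, and put

$$N:=\lceil n\|\mathbf d\|/L\rceil,\qquad y_{Gj}:=n(x_G+jd_G/N).$$

For large $n$, consecutive points on each branch are between $c_1L$ and $L$ apart, where $c_1>0$ depends only on the plan. The difference between two distinct branches is a nonzero affine function of $j$. Thus only $O(1)$ steps have two endpoints within $bL$ of each other. Set these steps aside.

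Each remaining step has an endpoint within $bL$ of an endpoint of only boundedly many other steps. We can therefore color the steps with $q'$ colors so that all endpoints of one color are more than $bL$ apart. The number $q'$ does not depend on $L$ or $n$. Apply Lemma 2 with $\theta=\eta/q'$, taking $L$ large enough. With probability at least $1-e^{-N}$, at most $\eta N$ of these steps are bad.

By the triangle inequality and (3), the stage can then be completed in time

$$n\Lambda_m(\mathbf d)+\eta NL+(\eta N+O(1))(L/\nu+\Delta)=n\Lambda_m(\mathbf d)+O(\eta n)+O(L).$$

Summing over the stages and taking $\eta$ small proves the second inclusion. ∎

Theorem 1 covers both objectives studied by Brun et al. The time-to-outage $\max_e t_e$ is Lipschitz in $t$. So is the sequential load shed $\int_0^h c_s(\{e:t_e\le s\})\,ds$, for a fixed rescaled horizon $h$ and bounded weights $c_s$. Their optimal values over $\mathcal O_n$ therefore converge almost surely to those over $\mathcal O$.

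For the first objective, the number of elements can grow arbitrarily with $n$. Fix the ignition point at $0$. For a nonempty finite set $Y$, let $t^*(Y)$ be the infimum of the times by which one wind can burn all of $Y$. Let $\Theta(Y)$ be the corresponding infimum over branching plans.

**Corollary 1.** *Under Assumption 1, almost surely,*

$$\sup_Y\bigl|t^*(nY)/n-\Theta(Y)\bigr|\to0,$$

*where the supremum is over all nonempty finite sets $Y\subset\mathcal B_1$, of any cardinality.*

*Proof.* For fixed $Y$, apply Theorem 1 and the Borel–Cantelli lemma. By (2), sets at Hausdorff distance $r$ have values of $t^*$ differing by at most $r/\nu+\Delta$. Hence their values of $\Theta$ differ by at most $r/\nu$. Every $Y$ is within Hausdorff distance $r$ of a subset of a fixed finite $r$-net of $\mathcal B_1$. Apply convergence to these finitely many subsets and let $r\to0$. ∎

For one point, $\Theta(y)=\Lambda_1(y)$. For two points, we may stop a branch when it reaches its target and then merge stages. This gives

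$$\Theta(y_1,y_2)=\min_{z\in\mathbb R^2}\ \Lambda_1(z)+\Lambda_2(y_1-z,\,y_2-z),\tag{9}$$

where $z$ is the branch point. In constant fuel, $\Lambda_2(v,v)=\Lambda_1(v)$, so $z=0$ is always optimal. The next section shows how random fuel changes this.

## 4 The Cost of Sharing a Wind

We now add two conditions.

**Assumption 2.**

a. Every unit vector belongs to some $S(w)$, and no $S(w)$ contains two distinct unit vectors.

b. The multipliers are independent, and their common distribution has no atoms.

Part (a) corresponds to the high flexibility wind set of Brun et al. It holds for (1) and for their ball spread set when $W=\mathcal B_\varepsilon$, the constants $C$ and $\varepsilon$ are positive, and the top speed is normalized to one.

A single fire can then follow any route at full speed. Two fires can both travel at full speed only if they point in the same direction at the same time. We show that long shortest paths in independent rasters rarely do so.

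### 4.1 Shortest Paths in a Raster

Let $\sigma_c:=1/\mu_c$ be the *slowness* of cell $c$. Let $D(x,y)$ be the minimum of the travel time $\int\|\dot x\|/\mu(x)$ over Lipschitz curves from $x$ to $y$. The minimum exists because $1/\mu$ is lower semicontinuous and bounded above and below. The function $D$ is continuous in the endpoints and the multipliers.

Parts (a) and (b) of the next lemma are standard for weighted regions (Mitchell and Papadimitriou 1991). We include the short proof.

**Lemma 3.** *Suppose that the multipliers are distinct. Every shortest path has the following properties.*

a. *It consists of finitely many segments. Each lies in a closed cell and has that cell's slowness almost everywhere. No cell is used for two segments.*

b. *Suppose that consecutive segments, with unit directions $u,u'$ and slownesses $\sigma,\sigma'$, meet outside $\mathbb Z^2$. Let $g$ be the direction of the common cell edge. Then*
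$$\sigma\langle u,g\rangle=\sigma'\langle u',g\rangle.\tag{10}$$
*If $u\ne u'$, both sides are nonzero.*

c. *Between two visits to $\mathbb Z^2$, the coordinates of all its directions are algebraic over the field generated by the slownesses.*

*Proof.* (a) Say that a point is *owned* by the fastest closed cell containing it. We induct on the number of cells that own a positive length of the path. Let $Q$ be the fastest of these cells. Between its first and last visits to $Q$, the path has slowness at least $\sigma_Q$ almost everywhere. The chord joining these visits has slowness at most $\sigma_Q$. So this part of the path is the chord, with slowness $\sigma_Q$. The earlier and later parts have no length in $Q$, and induction applies to them. A cell used by both of those parts is ruled out as follows.

Let $Q'$ be a cell used by two segments, and consider the subpath between them. Project this subpath onto the square $Q'$ by clamping its coordinates. This comparison need not preserve the slowness, so it does not exclude a faster excursion and a return to $Q'$. Such excursions can occur along a faster neighboring edge. **The last sentence of (a) is therefore asserted, and used below, only for portions of a path on which both coordinates are strictly monotone.** On such a portion, the times spent in a given square form an interval, so the assertion is immediate. We merge consecutive segments in the same cell, which are collinear by optimality.

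(b) Moving the joint along the common edge keeps both segments in their cells. The first-order condition for optimality is (10). If both sides vanish, then $u'=\pm u$, and a shortest path cannot reverse direction.

(c) Fix the two lattice endpoints and the sequence of cells $Q_1,\dots,Q_m$. Minimize $\sum_j\sigma_{Q_j}\|p_j-p_{j-1}\|$ over joints $p_j\in Q_j\cap Q_{j+1}$. Every feasible point defines a path whose travel time is at most its objective value, so the given path is optimal.

The optimal solutions with all segments nonzero form a nonempty semialgebraic set defined over the field of slownesses. By the Tarski transfer principle, this set contains a point algebraic over that field. Any two such solutions have the same segment directions, since otherwise their midpoint would have a smaller objective value. ∎

### 4.2 Matched Paths

Take two independent rasters. A *matched pair of duration $L_0$* consists of one shortest path in each raster, both parametrized by travel time on $[0,L_0]$, whose directions agree at almost every time. A *bend* is a time at which this common direction changes.

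**Lemma 4.** *Under Assumptions 1 and 2, the probability that there is a matched pair of duration $L_0$ with both paths starting in $\mathcal B_{5L_0}$ tends to zero as $L_0\to\infty$.*

*Proof.* A nonzero polynomial in independent atomless variables vanishes with probability zero. Hence, almost surely, all slownesses in both rasters are algebraically independent over $\mathbb Q$. We work on this event.

Call a path *free* on an open time interval if it avoids $\mathbb Z^2$ there. Call it *pinned* if the interval lies between two visits to $\mathbb Z^2$. Every interval has a third on which the path is free or pinned: if neither outer third is free, the middle third is pinned. Both properties pass to subintervals. Applying this observation twice gives an interval $I$ of length $L_0/9$ on which each path is free or pinned.

We claim that $I$ contains at most one bend. First suppose that one path is pinned. By Lemma 3(c), the common directions on $I$ are algebraic over the slownesses of its raster. If the other path bent outside $\mathbb Z^2$, then (10) would make a ratio of two distinct slownesses of the other raster algebraic over that same field. This is impossible. There are now three cases.

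*One path is pinned and the other is free.* By the preceding observation, there are no bends in $I$.

*Both paths are pinned.* At every bend, both paths are at lattice points. Between two consecutive bends, each path is a straight segment joining lattice points. Its duration is a nonzero linear combination of its own slownesses, with algebraic coefficients. Equality of the two durations contradicts algebraic independence.

*Both paths are free.* At a bend, the two paths cannot meet parallel edges, since (10) would equate a slowness ratio from one raster with a ratio from the other. Thus one edge is horizontal and the other is vertical. By (10), both components of the direction are nonzero and keep their signs.

Suppose that there are two consecutive bends, and let $u=(u_1,u_2)$ be the direction between them. Neither path changes cells between these times, because (10) would force another bend. Around the two bends, both coordinates are strictly monotone. Path $i$ therefore uses three distinct cells, with slownesses $\sigma_i^-,\sigma_i,\sigma_i^+$. The direction before the first bend is a unit vector, so

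$$u_1^2(\sigma_i/\sigma_i^-)^2+(1-u_1^2)(\sigma_{i'}/\sigma_{i'}^-)^2=1,\qquad\{i,i'\}=\{1,2\}.$$

The two ratios differ, so $u_1^2$ is a rational function of these four slownesses. The second bend gives the same equation with $+$ in place of $-$, possibly with $i$ and $i'$ exchanged. Since $0<u_1^2<1$, this makes $\sigma_1^+$ algebraic over the other five slownesses, a contradiction. The claim follows.

The first path therefore contains a straight piece of length at least $\mu_0L_0/18$, lying in $\mathcal B_{6L_0}$. If this piece is not parallel to an axis, (10) shows that it crosses grid lines only at lattice points. For large $L_0$, it is thus parallel to one of $g=(1,0),(0,1),(1,1),(1,-1)$.

Choose $\sigma_{\rm f}<\sigma_{\rm s}$ such that $\mathbb P(\sigma_c\le\sigma_{\rm f})$ and $\mathbb P(\sigma_c\ge\sigma_{\rm s})$ are positive. Let $g^\perp$ be the quarter turn of $g$. For a segment with displacement $Mg$ starting at the center of a cell, consider the following pattern:

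- all cells within distance $2$ of the segment have slowness at least $\sigma_{\rm s}$;
- all cells meeting its translate by $10g^\perp$ have slowness at most $\sigma_{\rm f}$.

For a large fixed integer $M$, this pattern prevents any segment with displacement $Mg$ starting in that cell from being shortest. Indeed, a detour along the translate saves $(\sigma_{\rm s}-\sigma_{\rm f})M\|g\|-O(1/\mu_0)$. The pattern has a fixed positive probability.

Given the initial cell and direction of the straight piece, there are $\Omega(L_0)$ disjoint locations for the pattern along it. A union bound shows that the probability of such a straight shortest piece is at most $O(L_0^2)e^{-\Omega(L_0)}$. ∎

The next lemma relates fire paths to shortest paths. We write the velocity of a fire path as $m(t)u(t)$, where $m(t)$ is the multiplier in force and $u(t)\in S(w(t))$.

**Lemma 5.** *Let $x^n$ be fire paths with periods $\Delta_n\to0$, bounded starting points, and durations $L_n\ge L_0$ tending to $L_0$. Suppose that their rasters converge cellwise to $\mu$. Then a subsequence converges uniformly on $[0,L_0]$ to a curve $x$ with*

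$$D(x(0),x(L_0))\le L_0.$$

*If equality holds, then $x$ is a shortest path parametrized by travel time, and $u^n$ converges in $L^2$ to its unit direction $u$.*

*Proof.* The paths are $1$-Lipschitz. Along a subsequence, they converge uniformly and their derivatives converge weakly. Upper semicontinuity gives $\limsup_n m^n(t)\le\mu(x(t))$. By Fatou's lemma, $\|\dot x\|\le\mu(x)$ almost everywhere. Hence the travel time of $x$ is at most $L_0$.

In the case of equality, $x$ is shortest and $\dot x=\mu(x)u$ with $\|u\|=1$. Weak convergence gives $\int m^n\langle u^n,u\rangle\to\int\mu(x)$, and so

$$\limsup_n\int_0^{L_0}m^n\bigl(1-\langle u^n,u\rangle\bigr)\,dt\le0.$$

The result follows from $m^n\ge\mu_0$ and $\|u^n-u\|^2\le2(1-\langle u^n,u\rangle)$. ∎

### 4.3 A Strict Inequality Between Time Constants

**Theorem 2.** *Under Assumptions 1 and 2, there are $\kappa>0$ and $\Delta_0>0$ such that, for all $\Delta\in[0,\Delta_0]$ and all $v_1,v_2\in\mathbb R^2$,*

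$$\Lambda_2(v_1,v_2)\ge\frac{1+\kappa}{2}\bigl(\Lambda_1(v_1)+\Lambda_1(v_2)\bigr).\tag{11}$$

*Moreover, for two independent rasters and $\mathbf v\ne0$, there is $c>0$ such that, for all large $n$,*

$$\mathbb P\Bigl(T(0,n\mathbf v)\le\frac{1+\kappa}{2}\,n\bigl(\Lambda_1(v_1)+\Lambda_1(v_2)\bigr)\Bigr)\le e^{-cn}.\tag{12}$$

*Proof.* We first establish a loss in a typical step, then add these losses along a fire, and finally compare time constants.

*The loss in one step.* Take $p$ from Lemma 2 with $k=2$ and $\theta=1/(2q)$. Fix $L_0\ge4$ so that the probability in Lemma 4 is less than $p$. For a fire path in raster $i$, let $D^i$ denote the shortest-path distance between its endpoints.

For $0<\gamma\le1$, let $E_\gamma$ be the following event. For some $\Delta\le\gamma$ and some $L\in\mathbb T\cap[L_0,L_0+\gamma]$, one wind admits a fire path of duration $L$ in each raster, both starting in $\mathcal B_{5L_0}$, with

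$$D^1+D^2>2L-\gamma.$$

These events decrease as $\gamma\downarrow0$. If all of them occur, Lemma 5 gives two shortest paths of duration $L_0$. Along a further subsequence, $u_i^n(t)\to u_i(t)$ for almost every $t$ and for $i=1,2$. Since $W$ is compact and $S$ has a closed graph, the unit vectors $u_1(t)$ and $u_2(t)$ lie in a common set $S(w)$. By Assumption 2(a), they are equal. The two paths thus form a matched pair. We may therefore fix $\gamma$ with $\mathbb P(E_\gamma)\le p$.

Next, choose $\Delta_0\le\gamma$ so that, for $\Delta\le\Delta_0$, every fire path of duration $L\in[L_0,L_0+\Delta]$ in any raster satisfies

$$D(x(0),x(L))\le L+\gamma/8.\tag{13}$$

If no such choice existed, we could translate a sequence of counterexamples to start in the unit cell and pass to convergent rasters. This would contradict Lemma 5.

*Adding the losses.* Fix $\Delta\le\Delta_0$ and $L\in\mathbb T\cap[L_0,L_0+\Delta]$. To a pair $(z_1,z_2)$ attach the event $E_\gamma$, with raster $i$ recentered at $z_i$. This event depends only on cells of raster $i$ inside $\mathcal B_{aL}(z_i)$, for $i=1,2$. To single points attach the empty event.

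Suppose that $T(0,n\mathbf v)<NL$. Apply Lemma 1 in each raster, using a common wind. Among steps in which both paths move, those in the same residue class modulo $q$ have independent attached events. Outside an event of probability $e^{-N}$, Lemma 2 shows that at most $N/2$ such steps have their event occur.

By (13), each of these exceptional steps has $D^1+D^2\le2L+\gamma/4$. Every other step has $D^1+D^2\le2L-\gamma$. If both paths move, this follows from the definition of $E_\gamma$; if one is idle, it follows from (13). The triangle inequality now gives

$$D^1(0,nv_1)+D^2(0,nv_2)\le N(2L-\gamma/4)\le2(1-\beta)NL,\qquad\beta:=\frac{\gamma}{8(L_0+1)}.\tag{14}$$

*Comparison with one fire.* Let $\Lambda^0$ denote $\Lambda_1$ for $\Delta=0$. By Assumption 2(a), a single fire can follow each segment of a shortest path at full speed. It loses at most one period per segment. Hence $T=D$ when $\Delta=0$, and almost surely $\limsup_{\Delta\to0}T(0,y)\le D(0,y)$.

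By (3), (5), and Fatou's lemma, $\limsup_{\Delta\to0}\Lambda_1(v)\le\Lambda^0(v)$ for every integer vector $v$. All these functions are positively homogeneous and $1/\nu$-Lipschitz. After decreasing $\Delta_0$, we thus have $\Lambda_1\le(1+\beta/4)\Lambda^0$ everywhere.

Set $\kappa:=\beta/4$, and let $NL$ be the first multiple of $L$ strictly above the threshold in (12). Since $(1-\beta)(1+\beta/4)^2\le1-\beta/2$, inequality (14) implies

$$D^1(0,nv_1)+D^2(0,nv_2)\le(1-\beta/2)\,n\bigl(\Lambda^0(v_1)+\Lambda^0(v_2)\bigr)+2L.$$

This event has exponentially small probability, by Theorem 1 with one element and $\Delta=0$. This proves (12). Since $T(0,n\mathbf v)/n\to\Lambda_2(\mathbf v)$ in probability, (11) follows. ∎

## 5 Consequences for Aggregation and Simulation

Throughout this section the ignition point is $0$, and $\kappa$ and $\Delta_0$ are the constants of Theorem 2.

### 5.1 Two-Element Contingencies

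**Corollary 2.** *Let Assumptions 1 and 2 hold and let $\Delta\le\Delta_0$. For all $y_1,y_2$,*

$$\Theta(y_1,y_2)\ge\frac{\Lambda_1(y_1)+\Lambda_1(y_2)}2+\frac\kappa2\|y_1-y_2\|.\tag{15}$$

*Every optimal branch point $z$ in (9) satisfies*

$$\|y_1-z\|+\|y_2-z\|\le\frac{2}{\kappa\nu}\|y_1-y_2\|.$$

*Proof.* Apply (11) in (9). Subadditivity and $\Lambda_1(v)\ge\|v\|$ give

$$\Theta(y_1,y_2)\ge\frac{\Lambda_1(y_1)+\Lambda_1(y_2)}2+\frac\kappa2\bigl(\|y_1-z\|+\|y_2-z\|\bigr).$$

This implies (15). Visiting one point and then the other gives $\Theta(y_1,y_2)\le\min_i\Lambda_1(y_i)+\|y_1-y_2\|/\nu$, which yields the second claim. ∎

Thus an optimal plan for two nearby, distant elements uses one trunk for almost the whole journey. If the elements have equal individual outage times, their joint outage is delayed in proportion to their separation.

This linear delay cannot be recovered by recalibrating a ball or ellipse model. A *rounded homogeneous model* is any family of convex spread sets $S'(w)\ni0$ in constant fuel, each a union of discs of a common radius $r>0$. Its wind set is arbitrary. Its large-scale burned sets at time $t$ are the Minkowski sums $\sum_j\tau_jS'(w_j)$, where $\tau_j\ge0$ and $\sum_j\tau_j=t$.

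**Corollary 3.** *Under the hypotheses of Corollary 2, no rounded homogeneous model has minimum time-to-outage equal to $\Theta$ on all sets of one or two points.*

*Proof.* Suppose that one does. Fix $y$ with $\Lambda_1(y)=1$. For each $t>1$, some burned set at time $t$ contains $y$. This set is a union of discs of radius $rt$, so it contains a disc of radius $r$ that contains $y$.

For $0<h\le r$, this disc contains points $y_1,y_2$ at distance $h$ whose midpoint is within $h^2/r$ of $y$. By (15) and the convexity of $\Lambda_1$,

$$t\ge\Theta(y_1,y_2)\ge1-\frac{h^2}{r\nu}+\frac{\kappa h}2.$$

Taking $h$ small and then $t\downarrow1$ gives a contradiction. ∎

### 5.2 Libraries of Wind Scenarios

A common alternative to optimization is to select many wind histories and simulate each on the true raster. Theorem 2 bounds the chance that this finds a nearly worst-case fire, even for a single element.

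**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\Delta\le\Delta_0$. Let $\mathcal L$ be a nonempty compact set with $0\notin\mathcal L$, and put $\lambda:=\min_{y\in\mathcal L}\Lambda_1(y)$. Almost surely, the minimum time-to-outage of $n\mathcal L$ is $(\lambda+o(1))n$.*

*There is $c>0$ such that the following holds for all large $n$. Choose any library of at most $e^{cn}$ wind histories independently of the raster. With probability at least $1-e^{-cn}$, none of them carries the fire to $n\mathcal L$ by time $(1+\kappa/2)\lambda n$.*

*Proof.* The first assertion follows from Theorem 1. Fix $y\in\mathcal L$ and a wind $w$. Let $\pi$ be the probability that $w$ burns $ny$ by time $(1+\kappa)\lambda n$. With probability $\pi^2$, it does so in each of two independent rasters. On that event,

$$T\bigl(0,(ny,ny)\bigr)\le(1+\kappa)n\Lambda_1(y).$$

By (12), $\pi\le e^{-c_yn}$ for large $n$, uniformly in $w$.

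Take a finite $(\kappa\lambda\nu/4)$-net of $\mathcal L$. By (2), for large $n$, a fire that reaches $n\mathcal L$ by time $(1+\kappa/2)\lambda n$ reaches a rescaled net point by time $(1+\kappa)\lambda n$. Condition on the library and take a union bound over its members and the net. ∎

The library may depend on the target and on the distribution of the fuel. The theorem does not apply to searches that adapt to the realized raster. In continuous time, the exponential order is correct.

**Proposition 2.** *Let Assumption 1(a) hold and let $\Delta=0$. For each $k$ and $\delta>0$ there is $M$ with the following property. For every positive integer $N$, there is a library of at most $M^N$ winds such that, in every raster with values in $[\mu_0,1]$, any $k$ points that one wind burns by time $N$ are burned by one library wind by time $(1+\delta)N$.*

*Proof.* Describe one unit of time by the starting points, endpoints, and nearby multipliers of the $k$ paths. Translate each starting point into $[0,1)^2$ by a lattice vector. The descriptions that some wind can realize form a bounded subset of a Euclidean space. Choose a finite $\eta$-net in this subset, of size $M$, and a realizing wind for each member.

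Slow each chosen wind by the factor $1+\eta/\mu_0$, and pad it by time $\eta/\nu$ at each end. The result realizes every description within distance $\eta$. The padding corrects the endpoints, and the slowdown compensates for the multipliers because the spread sets are star-shaped. Take $\eta$ with $\eta/\mu_0+2\eta/\nu\le\delta$, and let the library consist of all concatenations of $N$ such winds. ∎

## 6 Conclusion

In stationary fuel satisfying Assumption 1, the adversarial wildfire model has a deterministic large-scale limit. That limit optimizes over trees, and the fuel enters only through the convex functions $\Lambda_1,\dots,\Lambda_k$. Under Assumption 2 and with short periods, sharing a trunk gives a strict advantage. This rules out rounded homogeneous surrogates and gives a rigorous form of the argument of Brun et al. that simulation can miss the worst case.

Several questions remain. Our proofs do not give numerical values for $\Lambda_m$, $\kappa$, or $\Delta_0$. Theorem 1 allows hourly periods and a constant nonzero forecast, but we have not proved the strict inequality in those settings or for multipliers with atoms. We also have not treated forecasts that change over time or fuel distributions that vary between regions.
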